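# A Transportation Inequality for the Normal Mixture GMLE and the Gain from Deterministic Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized maximum likelihood estimator (GMLE) of a univariate normal location mixture with known scale obeys the same Hellinger bound for deterministic means as for i.i.d. means. We show that in the quadratic Wasserstein distance deterministic means are polynomially easier, and that the GMLE collects the gain. Over the unit weak $\ell_p$ ball, for every $p>0$, the minimax rate for the average marginal density is exactly $n^{-p/(1+p)}$ in both squared Wasserstein and Kullback–Leibler loss, and the GMLE attains it. Under i.i.d. sampling from the same densities, every estimator has a polynomially larger maximum Wasserstein risk, which does not tend to zero for $p\le2$. The main tool is a deterministic inequality that needs no tail condition. If the data are within a small Wasserstein distance $\epsilon$ of a normal mixture, then both losses of the GMLE at that mixture are at most a constant times $\epsilon^2\log(1/\epsilon)\{\log\log(1/\epsilon)\}^2$. For the Kullback–Leibler loss this bound is sharp, including the iterated logarithm.

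**Key words and phrases:** Compound estimation, Kullback–Leibler divergence, maximum likelihood, minimax rate, normal mixture, Wasserstein distance, weak moment.

## 1. Introduction

Let $\theta_1,\dots,\theta_n$ be unknown constants and let $f_n$ be the average of the $N(\theta_i,1)$ densities. Two experiments have $f_n$ as the average marginal density of the observations:

- **(D)** $X_i\sim N(\theta_i,1)$ independently, as in compound estimation;
- **(I)** $X_1,\dots,X_n$ are i.i.d. from $f_n$.

The GMLE of Kiefer and Wolfowitz (1956) maximizes the likelihood of (I). Zhang (2009) proved a single Hellinger bound that covers both experiments. When the means have a bounded $p$-th weak moment, its square is $n^{-p/(1+p)}(\log n)^{(2+3p)/(2+2p)}$. So (D) is no harder than (I) as far as this bound can tell. We ask whether it is actually *easier*, and whether the GMLE, although built on the wrong likelihood, benefits.

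The Hellinger distance hides the answer, since $p/(1+p)$ is also the exponent of the i.i.d. lower bound of Kim and Guntuboyina (2022). The Wasserstein distance reveals it. Under (D), the number of observations to the left of a point fluctuates essentially only through the means near that point, as for the perturbed lattices of Gács and Szász (1975). The data are therefore much closer to $f_n$ in transportation cost than an i.i.d. sample would be. We prove that the GMLE inherits this closeness for every data set, up to a logarithmic factor. A local form of the inequality removes that factor in weak $\ell_p$ balls.

Zhang's bound has been extended to multivariate and heteroscedastic data (Saha and Guntuboyina (2020), Soloff, Guntuboyina and Sen (2025)) and to correlated noise (Han and Zhang (2026)). It has been sharpened for compact and sub-Gaussian mixing distributions (Chen and Wu (2026), Wang and Li (2026)). Local Hellinger bounds without tail conditions are studied in arXiv:2612.29396. Ghosh, Guntuboyina, Mukherjee and Tran (2026) give stability and Kullback–Leibler bounds for i.i.d. data with a compactly supported mixing distribution. We know of no earlier result that separates (D) from (I) at a polynomial rate, or that bounds the error of the GMLE by the squared transportation distance of the data.

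Section 2 states the inequality and its sharpness. Section 3 derives the statistical consequences. Section 4 discusses compound estimation, and Section 5 contains the proofs.

## 2. The Main Theorem

### 2.1. Normal mixtures and loss functions

We take the known scale to be one. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a distribution $G$ on $\mathbb R$, define the mixture density and the Bayes rule
$$h_G(x)=\int\varphi(x-u)G(du),\qquad t_G(x)=x+\frac{h_G'(x)}{h_G(x)}.$$
Let $\mathscr H$ be the family of all $h_G$. With $G_n=n^{-1}\sum_i\delta_{\theta_i}$ we have $f_n=h_{G_n}$.

We identify densities with their distributions. Write $W_2^2(\mu,\nu)=\inf E(X-Y)^2$, where the infimum is over couplings of $\mu$ and $\nu$. Let $K(f,g)=\int f\log(f/g)$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $d_H^2\le K$. Our loss is
$$\Delta(f,g)=K(f,g)+W_2^2(f,g).$$
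The constants $C,c>0$ are universal, and $C_p,c_p>0$ depend only on $p$. They may change from line to line.

### 2.2. The GMLE

Let $\nu_n$ be the empirical distribution of the data. The GMLE $\hat f_n=h_{\hat G_n}$ maximizes $\prod_ih(X_i)$ over $h\in\mathscr H$. It is characterized by the first-order condition
$$D(u)\equiv\int\frac{\varphi(x-u)}{\hat f(x)}\,\nu(dx)\le1\quad\text{for all }u, \tag{2.1}$$
with $\nu=\nu_n$ and $\hat f=\hat f_n$ (Lindsay (1995)). For an arbitrary distribution $\nu$, we call $\hat f=h_{\hat G}$ a *GMLE for $\nu$* if (2.1) holds. Since $\int D\,d\hat G=1$, we then have $D=1$ almost everywhere under $\hat G$. Every member of $\mathscr H$ is a GMLE for itself.

### 2.3. The transportation inequality

For $\epsilon>0$ define
$$L_\epsilon=\max\{3,\log(1/\epsilon)\},\qquad\Lambda(\epsilon)=L_\epsilon(\log L_\epsilon)^2.$$
The function $\Lambda$ is nonincreasing, while $\epsilon\Lambda(\epsilon)$ is increasing.

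**Theorem 1.** *Let $\hat f=h_{\hat G}$ be a GMLE for a distribution $\nu$. Let $f=h_G$ be any normal mixture with $0<\epsilon=W_2(\nu,f)<\infty$. Then*
$$\Delta(f,\hat f)\le C\Lambda(\epsilon)\epsilon^2, \tag{2.2}$$
$$\int(t_{\hat G}-t_G)^2d\nu\le C\Lambda^2(\epsilon)\epsilon^2. \tag{2.3}$$
*Moreover, for every coupling $X\sim\nu$, $Y\sim f$ and every 1-Lipschitz function $\lambda\ge1$,*
$$\Delta(f,\hat f)\le C\,E\big\{\lambda^3(Y)(X-Y)^2+e^{-\lambda(Y)}\big\}. \tag{2.4}$$

**Theorem 2.** *For arbitrarily small $\epsilon>0$ there exist $f\in\mathscr H$ and a finite data set with $W_2(\nu_n,f)=\epsilon$ and*
$$K(f,\hat f_n)\ge d_H^2(f,\hat f_n)\ge c\Lambda(\epsilon)\epsilon^2.$$

**Remark 1.** Theorem 1 involves no sampling model and no moment of $G$. It is an analogue for the GMLE of Marshall's (1970) lemma for the Grenander estimator and of the continuity bounds of Barber and Samworth (2021) for log-concave projection. In particular, perturbing the data arbitrarily with root mean square size $r$ increases $\epsilon$ by at most $r$.

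**Remark 2.** Taking $\nu=g\in\mathscr H$ gives $K(f,g)\le C\Lambda(W_2)W_2^2$ for any two normal mixtures at finite distance $W_2=W_2(f,g)$. This reverses Talagrand's inequality up to the factor $\Lambda$. The entropy continuity bounds of Polyanskiy and Wu (2016) for Gaussian convolutions are linear in $W_2$.

## 3. Consequences of the Main Theorem

### 3.1. Arbitrary deterministic means

Let $n_j=\#\{i:j\le\theta_i<j+1\}$ for integers $j$. Let $J=\{j:n_j>0\}$ be the set of occupied cells, $k_n=|J|$, and
$$\delta_n^2=\frac{k_n}{n}\log\log\Big(\frac{e^en}{k_n}\Big).$$

**Theorem 3.** *Let $X_i\sim N(\theta_i,1)$ be pairwise independent, with arbitrary constants $\theta_i$. Then*
$$E\,\Delta(f_n,\hat f_n)\le C\min\Big\{\Lambda(\delta_n)\delta_n^2,\ \frac1n\sum_{j\in J}\log^5(en_j)\Big\}. \tag{3.1}$$
*If the $X_i$ are independent, then for all $t\ge1$,*
$$P\big\{\Delta(f_n,\hat f_n)\ge Ct^2\Lambda(\delta_n)\delta_n^2\big\}\le\exp(-t^2n\delta_n^2). \tag{3.2}$$

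The bounds do not depend on how far apart the occupied cells are. For bounded means, (3.1) is of order $(\log n)(\log\log n)^3/n$. This is within iterated logarithms of the i.i.d. squared Hellinger bound $(\log n)/n$ of Wang and Li (2026), which it does not improve. Its main use is for heavy tails.

### 3.2. Weak $\ell_p$ balls and the i.i.d. case

Define
$$\Theta_{n,p}=\Big\{\boldsymbol\theta\in\mathbb R^n:\ \sup_{x>0}x^p\,G_n\{|u|>x\}\le1\Big\}.$$
Let $E^D$ and $E^I$ denote expectation in the two experiments. The infima below run over all estimators whose values are probability distributions.

**Theorem 4.** *Let $p>0$ and let $n$ be sufficiently large, depending on $p$. With deterministic means,*
$$\sup_{\Theta_{n,p}}E^D\Delta(f_n,\hat f_n)\le C_pn^{-p/(1+p)}, \tag{3.3}$$
$$\inf_{\tilde f}\sup_{\Theta_{n,p}}E^D\,d^2(f_n,\tilde f)\ge c_pn^{-p/(1+p)}\quad\text{for } d=W_2\text{ and }d=d_H. \tag{3.4}$$
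*With i.i.d. sampling from the same densities,*
$$\inf_{\tilde f}\sup_{\Theta_{n,p}}E^IW_2^2(f_n,\tilde f)\ge c_p\max\big\{n^{2/p-1},\ n^{-1/2}(\log n)^{1-p/4}\big\}. \tag{3.5}$$

Thus under (D) the GMLE is rate minimax for $W_2^2$, $K$ and $d_H^2$ simultaneously, with no logarithmic loss. Since $1-2/p<p/(1+p)$, its Wasserstein risk is polynomially smaller than the i.i.d. minimax risk for every $p$. For $p\le2$ no estimator is uniformly consistent under (I). As $p\to\infty$, the exponent under (D) tends to $1$, while the exponent under (I) is at most $1/2$.

The bound (3.5) comes from binomial fluctuations in the weight of a distant atom. The same mechanism slows the smoothed empirical measure in Block, Jia, Polyanskiy and Rakhlin (2022).

**Remark 3.** The Kullback–Leibler part of (3.3) also fails for the GMLE under (I). Let $\theta_1=a=n^{1/p}$ and let the other means be zero. With probability bounded away from zero, all observations lie below $a/2$, and then so does the support of $\hat G_n$. The half-line $[a,\infty)$ then has mass at least $1/(2n)$ under $f_n$ and at most $e^{-a^2/8}$ under $\hat f_n$. Hence $E^IK(f_n,\hat f_n)\ge c_pn^{2/p-1}$ for large $n$.

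### 3.3. The mixing distribution

Remark 1 of Zhang (2009) notes the consistency of $\hat G_n$ without a rate. The rate $1/\log n$ in $W_2^2$ is known under i.i.d. sampling with support or moment conditions (Dedecker and Michel (2013), Nguyen (2013), Soloff, Guntuboyina and Sen (2025)). Rigollet and Weed (2019) treat bounded deterministic means with a different estimator. Under (D), any weak moment suffices.

**Theorem 5.** *For $p>0$ and $n\ge2$,*
$$\sup_{\Theta_{n,p}}E^DW_2^2(\hat G_n,G_n)\le C_p/\log n.$$
*In contrast, the lower bound (3.5) also holds for the estimation of $G_n$ under (I).*

## 4. Discussion

The oracle rule of compound estimation is $t_{G_n}$. Let $R_n^*$ be its average squared error risk. Under pairwise independence, (2.3), Minkowski's inequality and (5.9) below give
$$\Big[E\,\frac1n\sum_{i=1}^n\{t_{\hat G_n}(X_i)-\theta_i\}^2\Big]^{1/2}\le\sqrt{R_n^*}+C\Lambda(\delta_n)\delta_n\qquad\text{for all }\boldsymbol\theta\in\mathbb R^n.$$
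This is an oracle inequality of the type in Jiang and Zhang (2009), obtained here without covering numbers. For bounded means the squared remainder is of order $(\log n)^2(\log\log n)^5/n$, compared with their $(\log n)^5/n$.

Our results concern the exact GMLE in one dimension with known scale. Theorem 2 shows that $\Lambda$ is needed for the Kullback–Leibler and Hellinger losses. We do not know the smallest factor for the Wasserstein part of (2.2), and we do not claim that (3.5) is sharp.

## 5. Proofs

We couple the data with the mixture and follow the posterior distribution along the coupling. Likelihood and transportation have been linked before: Rigollet and Weed (2018) identify the GMLE as an entropic transport projection.

We use two known inequalities. The first is Talagrand's (1996),
$$W_2^2(\mu,N(u,1))\le2K(\mu,N(u,1)). \tag{5.1}$$
For the second, let $\mu$ and a density $f$ have finite second moments and distribution functions $F_\mu$ and $F$. Then, with $0/0=0$,
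$$W_2^2(\mu,f)\le4\int(F_\mu-F)^2/f. \tag{5.2}$$
This is the Benamou–Brenier bound along the path $(1-s)f+s\mu\ge(1-s)f$; see Peyre (2018).

We need five lemmas. For a distribution $H$, let $\pi_x(du)=\varphi(x-u)H(du)/h_H(x)$ be the posterior. Its mean is $t_H(x)$ and its variance is $t_H'(x)$. Define
$$h_H^*(x)=\int e^{-2|x-u|}H(du),\qquad b_H=4+\log(h_H^*/h_H).$$
Since $z^2/4\ge2|z|-4$, we have $1\le\int e^{(u-x)^2/4}\pi_x(du)\le e^{b_H(x)}$. A *weight* is a function $0<\chi\le1$ whose logarithm is 1-Lipschitz.

**Lemma 1.** *For all $x$ and $z$,*
$$|t_H(z)-x|\le4|z-x|+2\sqrt{b_H(x)},\qquad|t_H(z)-t_H(x)|\le32\{1+b_H(x)\}|z-x|. \tag{5.3}$$
*If $\chi$ is a weight and $\hat f=h_{\hat G}$ is a GMLE for $\nu$, then*
$$\int\chi e^{b_H}h_H=e^4\int\chi h_H^*\le C\int\chi h_H,\qquad\int\chi e^{b_{\hat G}}d\nu\le C\int\chi\hat f. \tag{5.4}$$

**Proof.** Put $d=z-x$, $b=b_H(x)$ and $v=\int(u-x)^2\pi_z(du)$. Jensen's inequality gives $\int(u-x)^2\pi_x(du)\le4b$. Since $d\pi_z/d\pi_x$ is proportional to $e^{d(u-x)}$, a second use of Jensen's inequality gives $K(\pi_z,\pi_x)\le|d|(\sqrt v+2\sqrt b)$. The entropy inequality gives $v/4\le K(\pi_z,\pi_x)+b$. Solving the resulting quadratic inequality yields
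$$\sqrt v\le4|d|+2\sqrt b,$$
which proves the first part of (5.3).

It also shows that $t_H'\le32+8b$ on $[x-1,x+1]$, which proves the second part for $|d|\le1$. For $|d|>1$, the first part gives $|t_H(z)-t_H(x)|\le4|d|+4\sqrt b$, which suffices.

For (5.4), note that $\chi(x)e^{-2|x-u|}\le\chi(u)e^{-|x-u|}$ and $\chi\le C\chi*\varphi$. Hence $\int\chi h_H^*\le2\int\chi\,dH\le C\int\chi h_H$. Also $e^{-|z|}\le C\int\varphi(z-s)e^{-|s|}ds$, so (2.1) implies $\int e^{-|x-u|}\nu(dx)/\hat f(x)\le C$ for all $u$. Therefore $\int\chi e^{b_{\hat G}}d\nu\le C\int\chi\,d\hat G\le C\int\chi\hat f$. ∎

In the next three lemmas, $f=h_G$, $\hat f=h_{\hat G}$ is a GMLE for $\nu$, and $X\sim\nu$, $Y\sim f$ is any coupling with $\epsilon^2=E(X-Y)^2<\infty$. Hats mark quantities built from $\hat G$, and unmarked quantities are built from $G$. Put
$$U=t(Y)-\hat t(X),\qquad T=K(f,\hat f)+EK(\hat\pi_X,\hat\pi_Y).$$
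By (5.3),
$$|U|\le|X-Y|+2\sqrt{b(Y)}+2\sqrt{\hat b(X)}. \tag{5.5}$$
Hence $EU^2<\infty$, by (5.4) with $\chi=1$.

**Lemma 2.** $\ \Delta(f,\hat f)/3\le T\le E(Y-X)U$.

**Proof.** Let $\ell=\log f$ and $\hat\ell=\log\hat f$. Direct computation gives
$$K(\hat\pi_x,\hat\pi_y)=\hat\ell(y)-\hat\ell(x)-(y-x)\hat\ell'(x)+(y-x)^2/2.$$
Since $\ell''\ge-1$, we have $\ell(y)-\ell(x)\le(y-x)\ell'(y)+(y-x)^2/2$. Combining the two,
$$\log\frac{f(Y)}{\hat f(Y)}+K(\hat\pi_X,\hat\pi_Y)\le\log\frac{f(X)}{\hat f(X)}+(Y-X)U.$$
The first term on the right is at most $f(X)/\hat f(X)-1$, whose mean is $\int D\,dG-1\le0$. This proves the upper bound on $T$.

Given $(X,Y)$, draw $\hat\theta$ from $\hat\pi_X$. Its marginal law is $D\,d\hat G=d\hat G$. Let $P$ be the law of $(Y,\hat\theta)$, and let $Q(dy,du)=\varphi(y-u)\,dy\,\hat G(du)$. Conditioning on the first coordinate and using the convexity of $K$ gives $K(P,Q)\le T$.

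Now condition on the second coordinate, which has law $\hat G$ under both $P$ and $Q$. Let $P_u$ be the law of $Y$ given $\hat\theta=u$. By (5.1) and the convexity of $W_2^2$,
$$2K(P,Q)=2\int K(P_u,N(u,1))\,\hat G(du)\ge\int W_2^2(P_u,N(u,1))\,\hat G(du)\ge W_2^2(f,\hat f).$$
Thus $W_2^2(f,\hat f)\le2T$, and $K(f,\hat f)\le T$ by definition. ∎

The next lemma is a Bernstein inequality. It plays the role of Lemma 1 of Jiang and Zhang (2009) and of the polynomial inequalities of Chen and Wu (2026), who obtained the factor $L(\log L)^2$ for sub-Gaussian priors. We need a weighted form without tail conditions, and we prove it by harmonic measure.

**Lemma 3.** *Let $\chi$ be a weight and $L\ge3$. Put $g=\hat f-f$, $m=f+\hat f$, $m^*=f^*+\hat f^*$ and $w=\chi/(m+e^{-L}m^*)$. Then*
$$\int(g')^2w\le CL(\log L)^2\Big\{\int g^2w+e^{-L}\int\chi m\Big\}.$$

**Proof.** Let $R=\sqrt L$ and $\psi(z)=\varphi(z)+e^{-L-2|z|}$. Considering $|z|\le4R$ and $|z|>4R$ separately shows that $|\psi'|\le CR\psi$. The denominator of $w$ is a mixture of translates of $\psi$, so $\log w$ is $C_1R$-Lipschitz for a universal $C_1$. The function $g$ is entire and satisfies $|g(x+iy)|\le e^{y^2/2}m(x)$.

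Start a planar Brownian motion at $iy$, where $0<y<R$. Let it leave the strip $0<\operatorname{Im}z<R$ at time $\tau$, at the point $\xi+i\eta$. Then $\eta\in\{0,R\}$ and $E\eta=y$. The reflection principle and $E\tau\le yR$ give $P(\tau>s^2)\le\min(y/s,\,yR/s^2)$. Hence
$$E|\xi|\le E\sqrt\tau\le y\{2+\log(R/y)\}.$$
Since $\log|g|$ is subharmonic and bounded above in the strip,
$$\log\{|g(x+iy)|^2w(x)\}\le E\log\{|g(x+\xi+i\eta)|^2w(x+\xi)e^{-2R\eta}\}+C_1R\,E|\xi|+2Ry.$$

For $y\le r\equiv1/(R\log L)$, the last two terms are bounded by a universal constant. Apply Jensen's inequality and integrate over $x$. Since $\int|g(x+iR)|^2w(x)dx\le e^L\int\chi m$, we obtain
$$\int|g(x+iy)|^2w(x)\,dx\le C\Big\{\int g^2w+e^{-L}\int\chi m\Big\}.$$
By conjugation this holds for all $|y|\le r$.

Finally, Cauchy's formula bounds $|g'(x)|^2$ by $r^{-2}$ times the average of $|g|^2$ on the circle of radius $r$ about $x$. Multiply by $w(x)$, which changes by a bounded factor over distance $r$, and integrate over $x$. ∎

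**Lemma 4.** *For every weight $\chi$ and every $L\ge3$,*
$$E\chi(Y)U^2\le C\big\{L(\log L)^2\,T+L^2\epsilon^2+e^{-L/2}E\chi(Y)\big\}. \tag{5.6}$$

**Proof.** Let $M=E\chi(Y)+T$. Since $\hat f\le2f+2(\sqrt f-\sqrt{\hat f})^2$ and $d_H^2\le T$, we have $\int\chi m\le3M$. Put $\tilde b=\hat b(X)-|X-Y|$. As $\chi(Y)\le e^{|X-Y|}\chi(X)$, (5.4) gives
$$E\chi(Y)\{e^{b(Y)}+e^{\tilde b}\}+\int\chi m^*\le CM. \tag{5.7}$$
Let $A$ be the event that
$$|X-Y|\le1,\quad f(Y)\le4\hat f(Y),\quad b(Y)\le L,\quad\tilde b\le L,\quad m^*(Y)\le e^Lm(Y).$$

*Outside $A$.* The first condition fails with probability at most $\epsilon^2$. The second fails with probability at most $4d_H^2\le4T$. Markov's inequality and (5.7) handle the other three, so
$$E[\chi(Y);A^c]\le\epsilon^2+4T+Ce^{-L}M.$$
By (5.5) and the inequality $s\le L+e^{s-L}$,
$$U^2\le C\big[(X-Y)^2+L+e^{-L}\{e^{b(Y)}+e^{\tilde b}\}\big].$$
Therefore $E[\chi(Y)U^2;A^c]\le CL(\epsilon^2+T+e^{-L}M)$.

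*On $A$.* Write $U=\{\hat t(Y)-\hat t(X)\}-(\hat\ell'-\ell')(Y)$. By (5.3), the first term is at most $CL|X-Y|$ in absolute value. For the second, use the identity $\hat\ell'-\ell'=(g'-\ell'g)/\hat f$. At the point $Y$ we have $(\ell')^2\le4L$, $f/\hat f^2\le25/m$ and $\chi/m\le2w$. Thus
$$E[\chi(Y)U^2;A]\le CL^2\epsilon^2+C\int\{(g')^2+Lg^2\}w.$$
Since $\int g^2w\le\int g^2/m\le2d_H^2\le2T$, Lemma 3 bounds the integral by $CL(\log L)^2(T+e^{-L}M)$. Adding the two parts gives (5.6). ∎

The last lemma is where determinism of the means enters. For equal means and independent observations it is the Gaussian bound of Bobkov and Ledoux (2019).

**Lemma 5.** *Let $\theta_1,\dots,\theta_k\in[0,1]$ and let $X_i\sim N(\theta_i,1)$ be pairwise independent. Then $EW_2^2(\nu_k,f_k)\le Ck^{-1}\log\log(e^ek)$.*

**Proof.** Let $R=2\sqrt{\log(ek)}$. Let $\tilde\varphi$ and $\tilde\Phi$ be the density and distribution function of $N(0,1)$ conditioned on $[-R,R]$. Replace each error $Z_i=X_i-\theta_i$ by $\tilde Z_i=\tilde\Phi^{-1}(\Phi(Z_i))$. By (5.1),
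$$E(Z_i-\tilde Z_i)^2\le-2\log P(|Z_i|\le R)\le C/k.$$
It therefore suffices to treat the modified observations. Let $\tilde F_k$ be their empirical distribution function and $\tilde f$ their average density.

Mills' inequality gives $\tilde\Phi(z)\{1-\tilde\Phi(z)\}\le C\tilde\varphi(z)/(1+|z|)$. By pairwise independence,
$$\operatorname{Var}\tilde F_k(x)=\frac1{k^2}\sum_i\tilde\Phi(x-\theta_i)\{1-\tilde\Phi(x-\theta_i)\}\le\frac{C\tilde f(x)}{k(1+|x|)}.$$
The variance vanishes for $|x|>R+1$. Now (5.2) gives the bound $Ck^{-1}\log(2+R)$. ∎

**Proof of Theorem 1.** Take an optimal coupling, $\chi=1$ and $L=4L_\epsilon$, so that $e^{-L/2}\le\epsilon^2$. Lemmas 2 and 4 give
$$T^2\le\epsilon^2EU^2\le C\epsilon^2\{\Lambda(\epsilon)T+L_\epsilon^2\epsilon^2\}.$$
Since $T<\infty$, it follows that $T\le C\Lambda(\epsilon)\epsilon^2$ and $EU^2\le C\Lambda^2(\epsilon)\epsilon^2$. This proves (2.2).

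For (2.3) it remains to bound $E\{t(X)-t(Y)\}^2$. Use the second part of (5.3) when $b(Y)\le L$ and the first part otherwise. With (5.4), this gives the bound $C(L^2\epsilon^2+Le^{-L})$, which suffices.

For (2.4), let $S$ be the expectation on its right-hand side, and assume that $S<\infty$. For $l\ge1$, apply Lemma 4 to the given coupling with $\chi=\min(1,e^{l-\lambda})$ and $L=4l$. This yields
$$E[U^2;\lambda(Y)\le l]\le Cl^2(T+S).$$
Summing over the ranges $2^j\le\lambda(Y)<2^{j+1}$ gives $E\{U^2/\lambda^3(Y)\}\le C(T+S)$. By Lemma 2 and the Cauchy–Schwarz inequality, $T^2\le CS(T+S)$. Hence $T\le CS$. ∎

**Proof of Theorem 2.** The example lives in the valley between two distant atoms. There the reciprocal density is nearly a two-sided exponential weight, for which the Markov–Bernstein constant is known to be logarithmic in the degree (Nevai and Totik (1986)). We give a direct construction, for a large integer $N$.

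*Step 1: a polynomial.* Let $s(x)=\{2\cosh(\pi x/2)\}^{-1}$, and let $\|\cdot\|$ be the norm of $L_2(s)$. The Meixner–Pollaczek polynomials are defined by
$$\sum_jP_j(x)t^j=(1+t^2)^{-1/2}e^{x\arctan t}.$$
They are orthonormal in $L_2(s)$ and satisfy $xP_j=(j+1)P_{j+1}+jP_{j-1}$. Consequently $\|xQ\|\le3N\|Q\|$ for every polynomial $Q$ of degree at most $N$. Cauchy's estimate on $|t|=1/2$ gives $|P_j(z)|\le2^{j+1}e^{|z|}$ for complex $z$.

Let $r=\sqrt{1-1/N}$ and $\omega=\operatorname{artanh}r\ge(\log N)/2$. Then $e^{i\omega x}=\sqrt{1-r^2}\sum_j(ir)^jP_j(x)$. The partial sum $q_0$ over $j<N$ satisfies $\|q_0\|\le1$ and $\int q_0e^{-i\omega x}s=1-r^{2N}\ge1/2$. Integrating by parts and using $|s'/s|\le\pi/2$,
$$\|q_0'\|\ge\Big|\int q_0'e^{-i\omega x}s\Big|\ge\frac\omega2-\frac\pi2.$$
So the real or the imaginary part of $q_0$ is a real polynomial $q$, of degree less than $N$, with
$$\|q\|\le1,\qquad\|q'\|\ge c\log N,\qquad|q(z)|\le2^{N+1}e^{|z|}.$$

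*Step 2: a perturbation.* Put $a=\sqrt N$ and
$$f_0(x)=\tfrac12\{\varphi(x-a)+\varphi(x+a)\}=\varphi(x)e^{-N/2}\cosh(ax),\qquad V(x)=e^{-x^2/4}q(2ax/\pi).$$
Let $B=\sqrt{2\pi}\,e^{N/2}\pi/a$ and $Q(x)=(2a/\pi)q'(x)-\{\pi/(4a)\}\,xq(x)$. A change of variables gives
$$\int V^2/f_0=B\|q\|^2\le B,\qquad\int(V')^2/f_0=B\|Q\|^2\ge cBN(\log N)^2. \tag{5.8}$$
Since $\|xQ\|\le3N\|Q\|$, Chebyshev's inequality shows that at least three quarters of the second integral comes from $|x|\le10a$.

Cauchy's estimate gives $|V'(u+iy)|\le e^{CN-u^2/5+y^2/3}$. Hence $\gamma(u)=\int V'(u+iy)\varphi(y)dy$ is real and satisfies $|\gamma|\le e^{C_2N}\gamma_0$, where $\gamma_0$ is the $N(0,3)$ density and $C_2>0$ is universal. The mean value property of entire functions gives $\varphi*\gamma=V'$, and so $\int\gamma=0$.

*Step 3: two mixtures.* Let $\rho=e^{-51N}$ and $\eta=\rho e^{-C_2N}/2$. Define
$$f=(1-\rho)f_0+\rho\,\varphi*\gamma_0,\qquad\nu=f+\eta V'.$$
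Since $|\eta\gamma|\le\rho\gamma_0/2$, both belong to $\mathscr H$, and $|\nu-f|\le f/2$. Moreover $f\ge f_0/2$ everywhere and $f\le2f_0$ on $|x|\le10a$. By (5.2) and (5.8),
$$W_2^2(\nu,f)\le8\eta^2B\equiv\bar\epsilon^2,\qquad d_H^2(f,\nu)\ge\frac{\eta^2}5\int\frac{(V')^2}f\ge c\,\bar\epsilon^2N(\log N)^2.$$
As $\log(1/\bar\epsilon)\asymp N$, the last expression is at least $c\Lambda(\bar\epsilon)\bar\epsilon^2$.

Finally, draw a large i.i.d. sample from $\nu$. Then $W_2(\nu_n,\nu)\to0$, and $d_H(\hat f_n,\nu)\to0$ in probability by Theorem 1 of Zhang (2009). So some finite data set has $W_2(\nu_n,f)\le2\bar\epsilon$ and $d_H(f,\hat f_n)\ge d_H(f,\nu)/2$. The conclusion follows from the monotonicity of $\Lambda(\epsilon)$ and $\Lambda(\epsilon)\epsilon^2$. ∎

**Proof of Theorem 3.** Given the data, construct $(X,Y)$ as follows. Choose a cell $j\in J$ with probability $n_j/n$. Then optimally couple the empirical distribution of the observations whose means lie in that cell with their average density. This is a coupling of $\nu_n$ and $f_n$.

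Let $E_j$ and $P_j$ refer to both the data and the coupling, given the chosen cell $j$. Lemma 5 gives $E_j(X-Y)^2\le Cn_j^{-1}\log\log(e^en_j)$. By concavity, $\epsilon=W_2(\nu_n,f_n)$ satisfies
$$E\epsilon^2\le\frac Cn\sum_{j\in J}\log\log(e^en_j)\le C\delta_n^2. \tag{5.9}$$
By the monotonicity properties of $\Lambda$,
$$\Lambda^\beta(\epsilon)\epsilon^2\le\Lambda^\beta(\delta_n)(\epsilon^2+\delta_n^2),\qquad\beta=1,2.$$
With (2.2), this proves the first bound in (3.1). With (2.3), it proves the inequality in Section 4.

Since $\epsilon$ is an $n^{-1/2}$-Lipschitz function of the data, Gaussian concentration under independence gives $P\{\epsilon>C\delta_n+\sqrt2\,t\delta_n\}\le e^{-t^2n\delta_n^2}$. This and (2.2) prove (3.2).

For the second bound in (3.1), apply (2.4) with
$$\lambda(y)=\max\Big[1,\ \max_{i\in J}\{\log(en_i)-|y-i|\}\Big].$$
Put $\lambda_j=\lambda(j)\ge\log(en_j)$. Under $P_j$, each of $X-j$ and $Y-j$ is distributed as a standard normal variable plus an independent variable in $[0,1]$. Thus
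$$E_je^{-\lambda(Y)}\le E_je^{|Y-j|}/(en_j)\le C/n_j.$$

On the event $|Y-j|\le1+2\sqrt{\lambda_j}$ we have $\lambda(Y)\le4\lambda_j$. The complement has probability at most $2e^{-2\lambda_j}\le n_j^{-2}$, and $\lambda(Y)\le\lambda_j(1+|Y-j|)$ always holds. The Cauchy–Schwarz inequality on the complement then gives
$$E_j\lambda^3(Y)(X-Y)^2\le C\lambda_j^3n_j^{-1}\{\log\log(e^en_j)+1\}\le C\lambda_j^4/n_j.$$
Hence $E\Delta(f_n,\hat f_n)\le Cn^{-1}\sum_{j\in J}\lambda_j^4$. Finally,
$$\sum_{j\in J}\lambda_j^4\le\sum_{i\in J}\sum_{j\in\mathbb Z}\{\log(en_i)-|j-i|\}_+^4\le C\sum_{i\in J}\log^5(en_i).\qquad∎$$

**Proof of Theorem 4.** Let $M=n^{1/(1+p)}$.

*Upper bound.* Order the cell counts as $n_{(1)}\ge n_{(2)}\ge\cdots$. For $r\ge8$, at least $r/4$ of any $r$ cells do not meet $[-r/4,r/4]$. The weak moment condition therefore gives $n_{(r)}\,r/4\le n(4/r)^p$. Together with $n_{(r)}\le n$ for $r<8$, this shows that $n_{(r)}\le(8M/r)^{1+p}$ for all $r$. Thus
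$$\sum_{j\in J}\log^5(en_j)\le C_p\sum_{r\le8M}\{1+\log(8M/r)\}^5\le C_pM,$$
and (3.3) follows from (3.1).

*Lower bound under (D).* Let $k=\lfloor M/13\rfloor$ and $a_j=6(k+j)$. For $\omega\in\{0,1\}^k$, put $\theta_j=a_j+\omega_j$ for $j\le k$ and $\theta_j=0$ otherwise. Since $k(13k)^p\le n$, these vectors lie in $\Theta_{n,p}$. Let $f_\omega$ be the average density, $\psi_j(x)=(1-|x-a_j|)_+$, and $I=\bigcup_j[a_j-2,a_j+2]$. For large $n$, $\int_If_\omega\le2k/n$.

Flipping $\omega_j$ changes $\int\psi_jf_\omega$ by $c_0/n$, where $c_0>0$ is universal. It changes the law of the data only by shifting one coordinate by one. Assouad's argument therefore gives, for every estimator $\tilde f$,
$$\max_\omega E^D\sum_j\Big|\int\psi_j\,d(\tilde f-f_\omega)\Big|\ge ck/n.$$

The sum equals $\int\psi\,d(\tilde f-f_\omega)$ for some $\psi=\sum_j\pm\psi_j$. This function is 1-Lipschitz and bounded by one, and
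$$|\psi(y)-\psi(y')|\le|y-y'|\,1\{y\in I\}+|y-y'|^2.$$
So the sum is at most $d\sqrt{2k/n}+d^2$ with $d=W_2(f_\omega,\tilde f)$. It is also at most $\int_I|\tilde f-f_\omega|\le2d\sqrt{2k/n}+d^2$ with $d=d_H(f_\omega,\tilde f)$. In either case $\max_\omega E^Dd^2\ge ck/n$, which is (3.4).

*Lower bound under (I).* Let $r$ of the means equal $a$ and the rest equal zero, and call the average density $g_r$. The vector lies in $\Theta_{n,p}$ if $ra^p\le n$. Suppose that $a\ge8\sqrt{\log n}$ and $r<r'\le n/2$, with $r'-r\le\sqrt{r'}$.

Every coupling of $g_r$ and $g_{r'}$ moves mass at least $(r'-r)/n-2\Phi(-a/4)$ from $(-\infty,a/4]$ to $[3a/4,\infty)$. Hence
$$W_2^2(g_r,g_{r'})\ge a^2(r'-r)/(8n).$$
On the other hand, $d_H^2(g_r,g_{r'})$ is at most the squared Hellinger distance between Bernoulli laws with parameters $r/n$ and $r'/n$, which is at most $2/n$. Le Cam's two-point bound gives a minimax risk of at least $ca^2(r'-r)/n$.

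The choice $a=n^{1/p}$, $r'=1$, $r=0$ gives the first term of (3.5). The choice $a=8\sqrt{\log n}$, $r'=\lfloor n/a^p\rfloor$, $r=r'-\lfloor\sqrt{r'}\rfloor$ gives the second. ∎

**Proof of Theorem 5.** The lower bound follows from the same pairs, since their mixing distributions are at squared distance $a^2(r'-r)/n$.

For the upper bound we use kernel smoothing, as in Nguyen (2013), but with moments of the displacement in place of moments of $G_n$. Let $\eta=W_2(f_n,\hat f_n)$. We claim that
$$W_2^2(\hat G_n,G_n)\le C/\log(e+1/\eta)+C\eta^2. \tag{5.10}$$
The triangle inequality gives $W_2(\hat G_n,G_n)\le2+\eta$, so we may assume that $0<\eta\le e^{-4}$.

Let $\zeta$ be the density proportional to $\{\sin(x/6)/x\}^6$. It has a finite fourth moment, and its characteristic function $\hat\zeta$ is supported in $[-1,1]$. Define $\delta\le1$ by $\delta^{-2}=\log(1/\eta)/4$, and let $\zeta_\delta=\zeta(\cdot/\delta)/\delta$. Then $\zeta_\delta=\kappa*\varphi$, where $\kappa$ has Fourier transform $\hat\kappa(s)=\hat\zeta(\delta s)e^{s^2/2}$. Moreover,
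$$\|\kappa\|_1\le C(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)\le Ce^{1/\delta^2}=C\eta^{-1/4}.$$

Let $\xi$ be the displacement in the quantile coupling of $G_n*\zeta_\delta$ and $\hat G_n*\zeta_\delta$. Since $E|\xi|$ is the $L_1$ distance between their distribution functions, $E|\xi|\le\|\kappa\|_1\eta\le C\eta^{3/4}$.

Passing through $f_n$ and $\hat f_n$ gives another coupling of the same two laws. Its displacement is $\xi_1+\xi_2$, with $E\xi_1^2=\eta^2$ and $E\xi_2^4\le C$. The quantile coupling minimizes every convex cost, so $E(|\xi|-R)_+^2\le2\eta^2+C/R^2$ for all $R>0$.

Now use $\xi^2\le2R|\xi|+4(|\xi|-R)_+^2$ with $R=\eta^{-1/4}$. This gives $E\xi^2\le C\eta^{1/2}$. Removing the smoothing costs at most $C\delta$ in $W_2$, which proves (5.10).

By (3.3), $E^D\eta^2\le C_pn^{-p/(1+p)}$. Taking expectations in (5.10) and splitting at $\eta=n^{-p/(4+4p)}$ completes the proof. ∎
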